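\documentclass[12pt,reqno,paper=letter,abstracton]{scrartcl}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of Full Nash Implementation for Social Utility
Maximization with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinha and Anastasopoulos gave a mechanism, with feasible allocations on and
off equilibrium, for maximizing a sum of private valuations under linear
constraints. Their main theorem says that pure Nash equilibria exist and that
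each of them is optimal and individually rational. It assumes quasi-linear
utilities, smooth strictly concave valuations, and an optimum above a known
positive feasible vector. The constraints may force agents in a group to share
one allocation. Once these equalities are eliminated, each constraint must have
nonnegative coefficients and involve at least two variables.

We give a shorter proof of this theorem, for the same mechanism and under the
same assumptions. The original proof differentiates the allocation rule, case
by case. We invert it instead: one formula gives the demand with which an agent
obtains any nearby allocation for himself. One first-order condition then
settles the prices, and concavity does the rest. Differentiability of the
valuations is never used.

\medskip\noindent
\textit{Key Words and Phrases:} mechanism design, full implementation,
proportional allocation, Nash equilibrium, supporting prices.
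\end{abstract}

\section{Introduction}

Rate allocation in a communication network, and the provision of a public good
within a locality, both ask a designer to maximize a sum of valuations that
only the agents know. A mechanism \textbf{fully implements} the optimum if the
game it induces has a Nash equilibrium (NE) and every NE yields the optimal
allocation. Throughout, equilibria are in pure strategies.

\citet{SA15} treat these problems with a single mechanism. Each agent announces
a demand, together with a price for every constraint in which he appears.
Infeasible demands are scaled back to the feasible set. In the tradition of
\citet{Hurwicz}, an agent pays at prices announced by the others and is
penalized for disagreeing with them. Under the assumptions recalled in
Section~\ref{secassump}, their Theorem~4.8 establishes full implementation and
individual rationality.

Their proof, the only one we know for this mechanism, consists of seven lemmas.
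Five of them verify the Karush--Kuhn--Tucker (KKT) conditions at an NE. The
delicate one is stationarity, because the allocation rule has kinks and one
agent's demand moves everyone's allocation. It is proved by computing one-sided
derivatives, with separate arguments for feasible demands, infeasible demands
and equality constraints. The related unicast mechanism of \citet{SA14} is also
analyzed through one-sided derivatives and cases, and the multicast analysis of
\citet{SA13} likewise collects necessary conditions one at a time.
\citet{HA19} make the scaling factor independent of an agent's own message.
This simplifies their efficiency proofs, but it requires extra messages and so
a different mechanism.

Here the mechanism is left unchanged, and the proof is simplified in three ways.
\begin{itemize}
\item The allocation rule is inverted by one formula (Lemma~\ref{lemattain}),
valid inside the feasible set, outside it, at the kinks, and with or without
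equality constraints. No derivative of the rule is needed.
\item Agreement on prices and complementary slackness come from one equation,
the first-order condition of the agent who quotes the highest price.
\item Each agent is shown directly to receive his best quantity at the
equilibrium prices. This one inequality gives both optimality and individual
rationality, and it holds without differentiability.
\end{itemize}

Several ingredients are borrowed. Expressing a bid through the allocation it
buys is an idea used by \citet{JT04} for the proportional allocation mechanism.
The choice of the highest quote refines the choice of an above-average quote in
\citet[Lemma~4.2]{SA15}. Our existence argument is essentially their Lemma~4.6,
and the final summation is the usual proof of the first welfare theorem. The
only result we use without proof is the existence of Lagrange multipliers for
linear constraints, which the original proof also uses.

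Section~\ref{secCP} states the problem and Section~\ref{secmech} the mechanism.
The proof is in Section~\ref{secres}. Section~\ref{secgen} discusses the role of
the assumptions.

\section{Centralized Problem}\label{secCP}

\subsection{General Centralized Problem}

There are agents $\mN=\{1,\dots,N\}$ and finitely many constraints $l\in\mL$,
with $A_l\in\R^N$ and $c_l\in\R$. The designer's problem is
\begin{equation}\label{CP}
\max_{x\in\mC}\ \sum_{i\in\mN}v_i(x_i),\qquad
\mC=\{x\in\R_+^N : A_l^\top x\le c_l\ \ \forall\, l\in\mL\}. \tag{CP}
\end{equation}
Write $\mN^l=\{i:A_{li}\ne0\}$ and $\mL_i=\{l:A_{li}\neq0\}$. The slack in
constraint $l$ is $\sigma_l(x)=c_l-A_l^\top x$.

To accommodate public goods, the agents are partitioned into \emph{groups}, and
some constraints serve to impose $x_i=x_j$ within each group. Let
$\tL\subseteq\mL$ be the remaining constraints. Call a vector \emph{uniform} if
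it is constant on each group. Then
\[
\mC=\{x\in\R_+^N : x\text{ is uniform and }A_l^\top x\le c_l\ \ \forall\, l\in\tL\}.
\]
For $l\in\tL$, the coefficient of group $k$ is $\widetilde A_{lk}=A_l^\top e_k$,
where $e_k$ is the indicator vector of the group. In a problem without
equalities, the groups are singletons and $\tL=\mL$.

\subsection{Assumptions}\label{secassump}

The assumptions and their labels are those of \citet{SA15}.
\begin{itemize}
\item[(A1)] Each $v_i:\R_+\to\R$ is strictly concave and twice continuously
differentiable.
\item[(A2)] Problem~\eqref{CP} has a solution $x^\star$ with
$0<d_i<x_i^\star<D$ for all $i$, where $d\in\mC$ and $D$ are known to the
designer.
\item[(A3)] $0\in\mC$.
\item[(A4)] Every $l\in\mL$ has $|\mN^l|\ge2$, and every $l\in\tL$ has
$\widetilde A_{lk}\ne0$ for at least two groups $k$.
\item[(A5)] An agent who receives $x_i$ and pays $t_i$ has utility
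$v_i(x_i)-t_i$.
\item[(A6)] $\widetilde A_{lk}\ge0$ for all $l\in\tL$ and all groups $k$.
\end{itemize}
The second half of (A4) is the extension that \citet[Section~3.1]{SA15} impose
after rewriting the constraints with one representative agent per group.
Section~\ref{secgen} shows that it cannot be dropped. By strict concavity,
$x^\star$ is unique.

\subsection{KKT conditions}\label{seckkt}

We use the KKT conditions in their derivative-free form. Given prices
$\lambda\in\R_+^{\mL}$, the \emph{surplus} of agent $i$ is the concave function
\[
f_i(z)=v_i(z)-z\sum_{l\in\mL_i}A_{li}\lambda_l,\qquad z\ge0 .
\]
We say that $\lambda$ \emph{supports} $x\in\mC$ if
\begin{align}
\lambda_l\,\sigma_l(x)&=0 &&\text{for all } l\in\mL, \label{S1}\tag{S1}\\
f_i(x_i)&\ge f_i(z) &&\text{for all } i\in\mN,\ z\ge0. \label{S2}\tag{S2}
\end{align}
The following multiplier theorem is standard
\citep[Theorem~28.1 and Corollary~28.2.2]{Rock}. Suppose that a concave
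$V:\R_+^N\to\R$ attains its maximum over $\mC$ at a point $x^\star$ with
positive coordinates. Then for some $\lambda\in\R_+^{\mL}$, the point $x^\star$
satisfies \eqref{S1} and maximizes $V(x)-\sum_l\lambda_lA_l^\top x$ over
$\R_+^N$. For $V(x)=\sum_iv_i(x_i)$ the latter function is $\sum_if_i(x_i)$, so
\emph{some $\lambda$ supports $x^\star$}. This is needed only for the existence
of an NE.

\section{Mechanism}\label{secmech}

Agent $i$ announces a demand $y_i\in(d_i,\infty)$ and a price $p_i^l\ge0$ for
each $l\in\mL_i$.

\subsection{Allocation}

The designer fixes a uniform vector $\theta$ with $0<\theta_i<d_i$ for all $i$
and $A_l^\top\theta<c_l$ for all $l\in\tL$. Let $\bar y$ be obtained from $y$ by
replacing each demand with the average over its group. Since $d\in\mC$ is
uniform, $\bar y-\theta$ has positive coordinates. The allocation is
\begin{equation}\label{eqalloc}
x=\theta+\alpha(\bar y-\theta),
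\end{equation}
where the \emph{scaling factor} $\alpha$ is the largest number in $(0,1]$ that
puts this point in $\mC$. Thus $x=\bar y$ if $\bar y$ is feasible, and otherwise
$x$ is the point where the segment from $\theta$ to $\bar y$ leaves $\mC$. This
is the rule of \citet[Section~3.1]{SA15}, written in $\R^N$ rather than with one
coordinate per group.

Equivalently, $\alpha>0$ is the scaling factor if and only if the inequalities
\begin{equation}\label{eqtest}
\alpha\le1,\qquad
A_l^\top\big(\theta+\alpha(\bar y-\theta)\big)\le c_l\quad(l\in\tL)
\end{equation}
\emph{all hold, at least one with equality}. Indeed, each left side is strictly
increasing in $\alpha$, by (A4) and (A6).

\subsection{Taxes}

Fix any $\eta>0$, and let $\bar p_{-i}^{\,l}$ be the average of $p_j^l$ over
$j\in\mN^l\setminus\{i\}$. Agent $i$ pays
\begin{equation}\label{eqtax}
t_i=\sum_{l\in\mL_i}\Big[A_{li}\,x_i\,\bar p_{-i}^{\,l}
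+\big(p_i^l-\bar p_{-i}^{\,l}\big)^2
+\eta\,\bar p_{-i}^{\,l}\,p_i^l\,\sigma_l(x)^2\Big].
\end{equation}
The payoffs $\widehat u_i=v_i(x_i)-t_i$ define the game $\mathfrak G$. When all
agents other than $i$ quote the prices $\lambda$, his payoff is his surplus
minus a nonnegative penalty:
\begin{equation}\label{eqpayoff}
\widehat u_i=f_i(x_i)-\sum_{l\in\mL_i}\Big[\big(p_i^l-\lambda_l\big)^2
+\eta\,\lambda_l\,p_i^l\,\sigma_l(x)^2\Big].
\end{equation}
The penalty is zero if he also quotes $\lambda$ and \eqref{S1} holds.

\section{Equilibrium Results}\label{secres}

Assumptions (A1)--(A6) are in force. We first show that an agent can locally
choose his own allocation. It follows that every NE has supporting prices.
Existence comes next, and then the theorem.

\begin{lemma}[\textbf{Attainable Allocations}]\label{lemattain}
Fix an agent $i$ and a demand profile with allocation $x$. For every $h$
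sufficiently close to $0$, agent $i$ can change his demand alone so that the new
allocation $x^h$ satisfies
\[
x_i^h=x_i+h\qquad\text{and}\qquad \|x^h-x\|=O(|h|).
\]
\end{lemma}

\begin{proof}
Let $e$ be the indicator vector of the group of $i$. Write
$\bar y-\theta=\tau e+w$, where $w$ is zero on that group. As $y_i$ varies, $w$
stays fixed and $\tau$ runs over an open interval of positive numbers. The
vector $w$ is uniform and positive on all other groups, so $A_l^\top w>0$ for
every $l\in\tL$, by (A4) and (A6). Hence
\[
\varphi(\xi)=\min\Big\{1,\ \min_{l\in\tL}\
\frac{c_l-A_l^\top(\theta+\xi e)}{A_l^\top w}\Big\}
\]
is a Lipschitz function of $\xi\in\R$ that does not depend on $y_i$. (If $\tL$
is empty, $\varphi=1$.) The point \eqref{eqalloc} is
$\theta+(\alpha\tau)e+\alpha w$. Solving each inequality in \eqref{eqtest} for
the $\alpha$ that multiplies $w$ shows that
\begin{equation}\label{eqinvert}
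\alpha>0\text{ is the scaling factor at }\tau
\quad\Longleftrightarrow\quad \alpha=\varphi(\alpha\tau).
\end{equation}
Now let $\alpha,\tau$ have their current values and put $\xi=\alpha\tau$, so
that $\varphi(\xi)=\alpha>0$. For small $h$ set
\[
\alpha_h=\varphi(\xi+h)>0,\qquad \tau_h=\frac{\xi+h}{\alpha_h}.
\]
Since $\tau_h\to\tau$ as $h\to0$, agent $i$ can choose $\tau_h$. Since
$\alpha_h=\varphi(\alpha_h\tau_h)$, the scaling factor is then $\alpha_h$, by
\eqref{eqinvert}. Therefore
\[
x^h=\theta+(\xi+h)e+\alpha_hw=x+he+\big(\varphi(\xi+h)-\varphi(\xi)\big)w .
\]
Both claims follow, because $w_i=0$ and $\varphi$ is Lipschitz.
\end{proof}

\begin{lemma}[\textbf{Supporting Prices}]\label{lemsupport}
At any NE of $\mathfrak G$, all agents in $\mN^l$ quote the same price
$\lambda_l$ for constraint $l$, and $\lambda$ supports the allocation $x$.
\end{lemma}

\begin{proof}
Let $\lambda_l$ be the highest price quoted for $l$, and let $i$ be an agent who
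quotes it. If $\lambda_l=0$, all quotes for $l$ are zero and \eqref{S1} holds
for $l$. Otherwise $p_i^l$ is an interior minimizer of his tax, as prices do not
affect the allocation. Thus
\[
0=\frac{\partial t_i}{\partial p_i^l}
=2\big(\lambda_l-\bar p_{-i}^{\,l}\big)+\eta\,\bar p_{-i}^{\,l}\,\sigma_l(x)^2 .
\]
Both terms are nonnegative, so both vanish. The first shows that all quotes for
$l$ equal $\lambda_l$, and the second then gives \eqref{S1}.

For \eqref{S2}, let any agent $i$ keep his prices and change his demand as in
Lemma~\ref{lemattain}. By \eqref{S1},
$\lambda_l\sigma_l(x^h)=\lambda_lA_l^\top(x-x^h)=O(|h|)$. The change is not
profitable, so \eqref{eqpayoff} gives
\[
f_i(x_i+h)-f_i(x_i)\le\eta\sum_{l\in\mL_i}\big(\lambda_l\sigma_l(x^h)\big)^2=O(h^2).
\]
Given $z\ge0$, take $h=\varepsilon(z-x_i)$ with small $\varepsilon>0$. By
concavity, the left side is at least $\varepsilon\big(f_i(z)-f_i(x_i)\big)$.
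Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields
$f_i(z)\le f_i(x_i)$.
\end{proof}

\begin{lemma}[\textbf{Existence}]\label{lemexis}
The game $\mathfrak G$ has an NE with allocation $x^\star$.
\end{lemma}

\begin{proof}
Take $\lambda$ supporting $x^\star$ (Section~\ref{seckkt}). Let each agent $i$
quote $\lambda$ and demand $x_i^\star$, which (A2) permits. As $x^\star$ is
uniform and feasible, it is the allocation. By \eqref{eqpayoff} and \eqref{S1},
agent $i$ earns $f_i(x_i^\star)$. By \eqref{eqpayoff} and \eqref{S2}, no
deviation earns more.
\end{proof}

\begin{theorem}[\textbf{Full Implementation}]\label{thmmain}
Under \textup{(A1)--(A6)} and for every $\eta>0$, the game $\mathfrak G$ has a
pure NE. At every pure NE the allocation is the unique solution $x^\star$
of~\eqref{CP}, and each agent $i$ gets at least $v_i(0)$, his utility from not
participating.
\end{theorem}

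\begin{proof}
Lemma~\ref{lemexis} gives an NE. Consider any NE, with allocation $x\in\mC$ and
with $\lambda$ as in Lemma~\ref{lemsupport}. Summing \eqref{S2} with
$z=x_i^\star$ over all agents, and then using \eqref{S1}, we get
\[
\sum_{i\in\mN}v_i(x_i^\star)-\sum_{i\in\mN}v_i(x_i)
\le\sum_{l\in\mL}\lambda_lA_l^\top(x^\star-x)
=-\sum_{l\in\mL}\lambda_l\sigma_l(x^\star)\le0 .
\]
Hence $x$ is optimal, and $x=x^\star$ by uniqueness. Finally, agent $i$ earns
$f_i(x_i)$, and \eqref{S2} with $z=0$ gives $f_i(x_i)\ge v_i(0)$.
\end{proof}

\section{Generalizations}\label{secgen}

The proof never differentiates a valuation. Theorem~\ref{thmmain} therefore
remains true when (A1) is weakened to strict concavity alone, with (A2)--(A6)
retained. Strictness enters only through the uniqueness of $x^\star$. For merely
concave $v_i:\R_+\to\R$, the same argument shows that every pure NE is optimal
and individually rational, and that every optimal solution lying strictly above
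$d$ in each coordinate is the allocation of some pure NE.

In contrast, two groups per constraint in (A4) cannot be weakened to two agents
per constraint. Take two agents in one group, with $x_1=x_2$ and $x_1+x_2\le2$.
Let $v_1(z)=v_2(z)=-(z-\tfrac12)^2$ and $d=(\tfrac14,\tfrac14)$. Suppose both
demand $10$ and quote zero prices. After any unilateral deviation the average
demand still exceeds $5$, so the allocation stays at $(1,1)$, and the deviator's
tax is still nonnegative. This profile is thus an NE, although
$x^\star=(\tfrac12,\tfrac12)$. What fails here is the inequality $A_l^\top w>0$
in Lemma~\ref{lemattain}: an agent needs a competitor on each constraint in
order to control his own allocation.

\end{document}
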